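\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{A topological criterion for solving the Schr\"odinger bridge problem via continuous normalizing flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous normalizing flows are used to solve the Schr\"odinger bridge problem (SBP) by replacing a controlled diffusion with a deterministic flow that carries its own score. The existing convergence theory minimizes over all solutions of the Fokker--Planck equation, whereas a network produces only flows of diffeomorphisms. We determine exactly when this restriction is harmless. Let the data density be positive on a finite union $U$ of Lipschitz domains inside a domain $\Omega\subset\R^d$. For $d=2$ and $d\ge4$, optimized flows converge to the bridge if and only if $U$ is connected and $\pi_1(U)\to\pi_1(\Omega)$ is onto. For $d=3$ there is one further condition, which can fail when $U$ is knotted. When the criterion fails, a positive gap remains in the optimal value and in total variation, for every network and every terminal penalty. For $d\ge4$ we identify what the flows compute instead: the best bridge among processes whose present position determines the homotopy class of their past. Lastly, we prove that in a symmetric transition problem around an obstacle, all nearly optimal flows send almost all of the mass along one side.
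\end{abstract}

{\small\textbf{\textit{Mathematics Subject Classification:}} 49Q22; 49J45; 60J60; 68T07}

\section{Introduction}\label{sec:intro}

Many tasks in generative modeling and in the study of rare transitions ask for a random evolution that joins two given distributions. The Schr\"odinger bridge problem (SBP) selects the evolution closest to a reference diffusion \cite{Leo14}. Given densities $\rho_0,\rho_1$ on a domain $\Omega\subset\R^d$, it reads
\begin{equation}\label{eq:sbp}
\min\big\{\KL(\PP\|\Q):\ \PP\text{ a law on }C([0,T];\Omega),\ \PP_0=\rho_0,\ \PP_T=\rho_1\big\},
\end{equation}
where $\Q$ is the law of $X_0+\sqrt2\sigma W$ with $X_0\sim\rho_0$. The complement of $\Omega$, which may be empty, acts as an obstacle. In control form, one minimizes $\frac1{4\sigma^2}\iint|u|^2\rho$ subject to $\partial_t\rho+\nabla\cdot(\rho u)=\sigma^2\Delta\rho$.

Jing, Li and Zhang \cite{JLZ} proposed to solve this problem with a continuous normalizing flow (CNF) \cite{Chen18}. In terms of the hypothetical velocity $f=u-\sigma^2\nabla\log\rho$, the constraint becomes a continuity equation. One represents $f$ by a network, transports $\rho_0$ by its flow $z_t$, and minimizes
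\begin{equation}\label{eq:loss}
J_\alpha(f)=\frac1{4\sigma^2}\int_0^T\!\!\int|f+\sigma^2\nabla\log\rho_t|^2\rho_t\,dx\,dt+\alpha\,\KL(\rho_T\|\rho_1),\qquad \rho_t=(z_t)_\#\rho_0 .
\end{equation}
The same reformulation is used for mean field control by Zhou, Osher and Li \cite{ZOL}, and related ones are used for Fokker--Planck equations \cite{BV,Shen}. A $\Gamma$-convergence theorem in \cite{JLZ} shows that the penalized problem tends to the SBP as $\alpha\to\infty$.

Two questions remain. First, that theorem concerns minimizers over all weak solutions of the Fokker--Planck equation, while a network generates a smooth flow. To conclude that network solutions converge to the bridge, one must know that smooth flows reach the same infimum. Second, in a symmetric double well experiment of \cite{JLZ}, the trained flow consistently passed on one side of the barrier. The authors suggested implicit regularization as the cause, and left open whether the underlying system breaks the symmetry.

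In this work we show that both questions involve the topology of the set $U=\{\rho_0>0\}$. Under the assumptions of Section \ref{sec:setting}, our results are the following.
\begin{itemize}
\item \emph{A necessary and sufficient condition} (Theorem \ref{thm:main}). For $d\neq3$, flows solve the SBP if and only if $U$ is connected and $\pi_1(U)\to\pi_1(\Omega)$ is onto. On $\Omega=\R^d$, including $d=3$, the condition is that $U$ be connected. In a general three-dimensional domain one needs in addition that every graph can be isotoped into $U$. The criterion does not depend on $\rho_1$, $\sigma$, $T$ or $\alpha$.
\item \emph{The problem that flows do solve} (Theorem \ref{thm:limit}). For $d\ge4$ and any topology of $U$, the infimum of \eqref{eq:loss} is the minimum of the bridge problem over \emph{segregated} laws. Under such a law, two paths can meet only if they start in the same component of $U$ and have homotopic pasts.
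\item \emph{Symmetry breaking} (Theorem \ref{thm:sym}). For a symmetric transition around an obstacle toward a concentrated target, the bridge uses both sides equally. Every nearly optimal flow uses essentially one side. This holds with unlimited network capacity and exact optimization.
\end{itemize}

It is well known that flows preserve the topology of the support \cite{Dupont}, and that a mismatch forces large Lipschitz constants \cite{Cornish,Salmona}. This does not prevent approximation of the terminal density \cite{RZ}. Cont \cite{Cont} showed that, when the data have a vacuum, the exact probability flow can fail to be a regular Lagrangian flow from time zero. That leaves open approximation by other smooth flows, and our theorem shows that a vacuum is often harmless. Disconnected supports also produce non-optimal fixed points of rectified flow \cite{HCD}, and bridges lifted by mixture labels are studied in \cite{GRT}. The obstruction found here concerns the infimum itself. It is a Lavrentiev gap \cite{Lav}, and to our knowledge it has not been identified for these solvers.

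The mechanism is the following. The diffusion associated with a flow never enters the moving vacuum $\Omega\setminus z_t(U)$, just as Nelson's diffusions avoid nodes \cite{Carlen,Zheng}. A flow can make a wall of vacuum arbitrarily thin, but Brownian motion still hits it. The vacuum becomes negligible only if it can be pushed close to a set of codimension two, and this is possible when $U$ can engulf the dual one-dimensional skeleton. We borrow the use of skeleta from the theory of Sobolev maps \cite{White,HangLin} and the idea of engulfing from geometric topology \cite{Bing,Stallings}. The segregated problem is a dynamic relative of optimal partition problems \cite{CL}.

Section \ref{sec:prelim} fixes the setting and recalls the tools. Section \ref{sec:diffusion} describes the diffusion generated by a flow, and Section \ref{sec:construct} constructs nearly optimal flows. The two convergence theorems are proved in Section \ref{sec:conv}. Section \ref{sec:examples} treats examples, including symmetry breaking.

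\section{Preliminaries}\label{sec:prelim}

In this section we state the assumptions and collect facts on relative entropy and covering spaces.

\subsection{Setting}\label{sec:setting}

Let $d\ge2$ and let $\Omega\subset\R^d$ be open and connected. After rescaling time we take $\sigma=1$. We write $H(q)=\int q\log q$ and $I(q)=\int_{\{q>0\}}|\nabla q|^2/q$, and $p^D_t$ for the Dirichlet heat kernel of an open set $D$. The symbol $\rho_1$ always denotes the target. We assume:
\begin{itemize}
\item[(A1)] $\rho_0$ is a continuous probability density, smooth on $U=\{\rho_0>0\}$, with $I(\rho_0)<\infty$. The set $U$ has compact closure in $\Omega$ and finitely many components $U_i$, each a Lipschitz domain.
\item[(A2)] $\rho_1$ is a continuous positive probability density on $\Omega$, and
\[
\iint\log\frac{\rho_1(y)}{p_T^\Omega(x,y)}\,\rho_0(x)\rho_1(y)\,dx\,dy<\infty .
\]
\end{itemize}
If $I(\rho_0)=\infty$, then \eqref{eq:loss} is infinite for every smooth flow, by \eqref{eq:score} below. Assumption (A2) is the usual condition for solvability of \eqref{eq:sbp}. It holds when $\Omega=\R^d$ and $\rho_1$ is Gaussian.

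If $D$ is a bounded Lipschitz domain, or a connected finite union of such domains, the standard chaining argument gives
\begin{equation}\label{eq:kernel}
-\log p_t^D(x,y)\le C_{D,t}\big(1+|\log\dist(x,\partial D)|+|\log\dist(y,\partial D)|\big).
\end{equation}
Indeed, $x$ is joined to a fixed point by a chain of $O(1+|\log\dist(x,\partial D)|)$ balls with geometrically increasing radii, and each ball costs a fixed factor. The right side of \eqref{eq:kernel} is integrable on $D\times D$.

\subsection{Relative entropy on path space}

For a finite measure $\PP$ on paths, let $\cC(\PP)$ be its relative entropy with respect to $X_0+\sqrt2W$ started from the same initial measure. This cost is homogeneous and subadditive. It is additive when two measures are glued at a common marginal. If $\cC(\PP)<\infty$, there is an adapted drift $\beta$ with
\[
dX_t=\beta_t\,dt+\sqrt2\,dW_t,\qquad \cC(\PP)=\tfrac14\E\int|\beta_t|^2dt ;
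\]
see \cite{Leo12}. Moreover, $\frac14\E\int_s^t|\beta|^2$ is the relative entropy, on $[0,t]$, of $\PP$ with respect to the law that follows $\PP$ until time $s$ and is Brownian afterwards. The marginals $q_t$ and the momenta $m_t=\E[\beta_t\,|\,X_t=\cdot\,]\,q_t$ satisfy
\begin{equation}\label{eq:euler}
\partial_tq+\nabla\cdot m=\Delta q,\qquad \cB(q,m):=\frac14\iint\frac{|m|^2}{q}\le\cC(\PP).
\end{equation}
The Benamou--Brenier functional $\cB$ is subadditive and does not increase under convolution.

For spatial mollifications of such curves with compact support, and for densities transported by smooth flows, one may differentiate the entropy. As in \cite[Proposition 5.1]{JLZ}, this gives $\frac{d}{dt}H(q_t)\le\frac12\int|m_t|^2/q_t-\frac12I(q_t)$. Also $-H(q_t)\le C(1+\int|x|^2q_t)\le C(1+\cC(\PP))$ when $q_0\le\rho_0$. Hence, on time intervals of length at most $T+1$,
\begin{equation}\label{eq:fisher}
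\int I(q_t)\,dt\le C\,(1+\cC(\PP))\qquad\text{if }q_0\le\rho_0,
\end{equation}
where $C$ depends only on $\rho_0$ and $T$.

Let $\cX=C([0,T];\Omega)$, and let $\cP$ be the set of laws on $\cX$ with initial marginal $\rho_0$. By the Dunford--Pettis theorem, a sequence in $\cP$ with bounded $\KL(\cdot\|\Q)$ has a subsequence that converges on every Borel set. We call this \emph{setwise} convergence. Relative entropy is lower semicontinuous along it. If the entropies converge to the entropy of the limit, the convergence holds in total variation, by the parallelogram identity and Pinsker's inequality \cite{Csi}.

For $\alpha\in[0,\infty]$ define
\[
F_\alpha(\PP)=\KL(\PP\|\Q)+\alpha\,\KL(\PP_T\|\rho_1),\qquad V_\alpha=\inf_{\cP}F_\alpha ,
\]
with the convention $0\cdot\infty=\infty\cdot0=0$. Thus $\alpha=\infty$ is problem \eqref{eq:sbp}.

\begin{proposition}\label{prop:bridge}
For each $\alpha\in[0,\infty]$, the functional $F_\alpha$ has a unique minimizer $\PP^{*,\alpha}$, and
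\begin{equation}\label{eq:pyth}
F_\alpha(\PP)\ge V_\alpha+\KL(\PP\|\PP^{*,\alpha})\qquad\text{for all }\PP\in\cP .
\end{equation}
The law $\PP^{*,\alpha}$ has the same null sets as $\Q|_{\cX}$. As $\alpha\to\infty$, $V_\alpha\uparrow V_\infty$ and $\PP^{*,\alpha}\to\PP^{*,\infty}$ in total variation.
\end{proposition}

This is Csisz\'ar's argument \cite{Csi}, which we recall in Appendix \ref{app}.

\subsection{Isotopies and the covering space of the data}

An \emph{isotopy} is a piecewise smooth family of diffeomorphisms of $\Omega$ that starts at the identity and equals the identity outside a compact set. A \emph{graph} is a finite union of nondegenerate closed segments in $\Omega$. Our two conditions are:
\begin{itemize}
\item[(T1)] $U$ is connected, and the inclusion induces a surjection $\pi_1(U)\to\pi_1(\Omega)$.
\item[(T2)] For every graph $\Gamma$ there is an isotopy $(\Psi_s)_{0\le s\le1}$ with $\Psi_1(\Gamma)\subset U$.
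\end{itemize}

Let $\hat\Omega$ be the set of paths in $\Omega$ that start in $U$, modulo homotopies that fix the endpoint and keep the starting point in $U$. The endpoint map $\pi:\hat\Omega\to\Omega$ is a covering. It has one component for each $U_i$, namely the covering associated with the image of $\pi_1(U_i)$. The constant paths form a copy $\hat U$ of $U$, which is a union of components of $\pi^{-1}(U)$. Every path in $\hat\Omega$ with both ends in $\hat U$ is homotopic, with fixed ends, to a path in $\hat U$. Condition (T1) holds exactly when $\pi$ is a bijection.

A path $X\in\cX$ with $X_0\in U$ has the lift $\hat X_t=[X|_{[0,t]}]$, which depends continuously on $X$. An isotopy $\Phi$ has a lift $\hat\Phi$ starting at the identity. If $X_t\in\Phi_t(U)$ for all $t$, then $\hat\Phi_t^{-1}(\hat X_t)$ lifts a path in $U$ and starts in $\hat U$. Therefore
\begin{equation}\label{eq:sheet}
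X_t\in\Phi_t(U)\ \text{ for all }t\quad\Longrightarrow\quad \hat X_t\in\hat\Phi_t(\hat U)\ \text{ for all }t .
\end{equation}
Note that $\pi$ is injective on $\hat\Phi_t(\hat U)$. We give $\hat\Omega$ the flat metric and the Lebesgue measure lifted from $\Omega$.

\section{The diffusion generated by a flow}\label{sec:diffusion}

A \emph{velocity field} is a smooth compactly supported map $f:[0,T]\times\Omega\to\R^d$. Compact support is no restriction, since any smooth field whose trajectories from $\overline U$ remain in $\Omega$ can be cut off without changing the loss. With $\ell_t=\log\det\nabla z_t$, the density and the score along trajectories are
\begin{equation}\label{eq:score}
\log\rho_t(z_t)=\log\rho_0-\ell_t,\qquad (\nabla\log\rho_t)(z_t)=(\nabla z_t)^{-\top}(\nabla\log\rho_0-\nabla\ell_t).
\end{equation}
The value of the flow problem is
\[
W_\alpha=\inf_fJ_\alpha(f)\quad(\alpha<\infty),\qquad W_\infty=\lim_{\alpha\to\infty}W_\alpha .
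\]
By \eqref{eq:score}, $J_\alpha$ is continuous under convergence of $f$ in $L^2(0,T;C^3_{\rm loc})$. So we may allow fields that are smooth in $x$ and only square integrable in $t$. For the same reason, $W_\alpha$ is also the infimum over $\tanh$ networks of arbitrary width, which are dense in $C^3_{\rm loc}$ \cite[Theorem 4.1]{Pinkus}.

The score in \eqref{eq:loss} is that of the transported data, as in the relaxed problem of \cite{JLZ} and the algorithm of \cite{ZOL}. The implementation in \cite{JLZ} integrates the score equation backward from $\nabla\log\rho_1$. This defines a different loss when $\rho_T\ne\rho_1$, and we do not study it.

\begin{proposition}\label{prop:diffusion}
For every velocity field $f$, the equation
\[
dX_t=(f+\nabla\log\rho_t)(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim\rho_0,
\]
has a solution with $X_t\in z_t(U)$ for all $t\le T$. Its law $\PP^f$ has marginals $\rho_t$, and $J_\alpha(f)=F_\alpha(\PP^f)$.
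\end{proposition}

This is a simple case of the non-attainment of nodes \cite{Carlen,Zheng}; a proof is in Appendix \ref{app}. In particular $W_\alpha\ge V_\alpha$. By \eqref{eq:sheet}, every $\PP^f$ has the following property.

\begin{definition}
A law $\PP\in\cP$ with $\PP\ll\Q$ is \emph{segregated} if there is a Borel set $A\subset[0,T]\times\hat\Omega$ such that $\pi$ is injective on each time slice of $A$, and $(t,\hat X_t)\in A$ holds $dt\otimes\PP$-almost everywhere.
\end{definition}

Let $\hat q_t$ denote the density of $\hat X_t$. Segregation means that for almost every $(t,x)$, the function $\hat q_t$ is positive at no more than one point of $\pi^{-1}(x)$. Under (T1), every $\PP\ll\Q$ in $\cP$ is segregated. In general the constraint is not convex. It nevertheless survives limits with bounded entropy.

\begin{proposition}\label{prop:closed}
Let $\PP^n\to\PP$ setwise in $\cP$, with $\KL(\PP^n\|\Q)\le M$. Then $\hat q^n\to\hat q$ in $L^1([0,T]\times\hat\Omega)$. If every $\PP^n$ is segregated, then so is $\PP$.
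\end{proposition}

\begin{proof}
Let $S_\delta$ be the semigroup of the lifted Brownian motion, killed when it leaves $\Omega$. Pinsker's inequality gives $\|\hat q^n_{t+\delta}-S_\delta\hat q^n_t\|_{L^1}^2\le\frac12\E^n\int_t^{t+\delta}|\beta|^2$. Hence
\[
\int_0^{T-\delta}\|\hat q^n_{t+\delta}-S_\delta\hat q^n_t\|_{L^1}^2\,dt\le2M\delta ,
\]
and the same holds for $\hat q$. The kernel of $S_\delta$ is bounded, so $S_\delta\hat q^n_t\to S_\delta\hat q_t$ pointwise, and the total masses converge. By Scheff\'e's lemma the convergence holds in $L^1$. Thus $\limsup_n\|\hat q^n-\hat q\|_{L^1}\le2\delta+2\sqrt{2MT\delta}$, and we let $\delta\to0$. A subsequence converges almost everywhere. Since the fibres of $\pi$ are countable, segregation passes to the limit.
\end{proof}

We also need segregation at every time, rather than at almost every time.

\begin{proposition}\label{prop:alltimes}
If $\PP$ is segregated, there is a set $\mathcal A$ of full $\PP$-measure such that, for all $X,X'\in\mathcal A$ and $t\in[0,T]$, the equality $X_t=X'_t$ implies $\hat X_t=\hat X'_t$.
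\end{proposition}

The proof, based on Blumenthal's zero-one law, is in Appendix \ref{app}.

\section{Construction of nearly optimal flows}\label{sec:construct}

In this section we start from a path law and build a flow of nearly the same cost. In Section \ref{sec:vacuum} we move the vacuum away from most of the paths. In Section \ref{sec:recover} we show that this motion can be carried out at negligible cost.

\begin{definition}
A compact set $\cK\subset\cX$ is \emph{enclosed} if there is an isotopy $(\Phi_t)_{0\le t\le T}$ with $X_t\in\Phi_t(U)$ for all $t$ and all $X\in\cK$.
\end{definition}

\subsection{Moving the vacuum}\label{sec:vacuum}

In this subsection we assume that
\begin{equation}\label{eq:cases}
d\ge4,\qquad\text{or}\quad d=3\text{ and (T1), (T2) hold},\qquad\text{or}\quad d=2\text{ and (T1) holds}.
\end{equation}

\begin{proposition}\label{prop:engulf}
Assume \eqref{eq:cases}. Let $U'=\Phi_1(U)$ and $\hat U'=\hat\Phi_1(\hat U)$ for some isotopy $\Phi$. Let $\Gamma$ be a graph with a continuous lift $\hat\Gamma$, and let $Z\subset\hat\Gamma\cap\hat U'$ be finite. Then there is an isotopy $\Psi$ such that
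\[
\hat\Psi_s(Z)\subset\hat U'\ \text{ for all }s,\qquad \hat\Psi_1(\hat\Gamma)\subset\hat U' .
\]
In particular, (T1) implies (T2) when $d\ne3$.
\end{proposition}

\begin{proof}
\emph{The case $d\ge4$.} Subdivide $\Gamma$ so that edges meet only at vertices and the points of $\pi(Z)$ are vertices. Every component of $\hat\Omega$ meets $\hat U'$. So each lifted vertex outside $\hat U'$ can be pushed into $\hat U'$ along a path whose projection avoids the other vertices. Each push extends to an isotopy fixing the other vertices.

Now remove from $\Omega$ small disjoint balls in $U'$ around the vertices, and call the resulting manifold $M$. The edges leave a finite family of disjoint arcs in $M$. Each arc has a lift with both ends in $\hat U'$, so it is homotopic with fixed ends to a path in $U'$. Since $d\ge3$, these paths and homotopies can be taken in $M$. By general position, the new paths can be taken to be disjoint embedded arcs that agree with the old ones near their ends.

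Homotopic embeddings of a compact one-dimensional manifold in a manifold of dimension at least four are isotopic, relative to the boundary \cite{Whitney}. Indeed, a generic homotopy has no double points and no singular points. The isotopy extension theorem \cite[Chapter 8]{Hirsch} gives an isotopy of $\Omega$ that fixes the balls and takes the graph into $U'$. The lifted vertices lie in $\hat U'$, so the whole lifted graph does.

\emph{The case $d=3$.} Here $\hat\Omega=\Omega$. By (T2) there is an isotopy $\Psi'$ with $\Psi'_1(\Gamma)\subset U'$. The tracks $c_i(s)$ of the points of $Z$ begin and end in $U'$. By (T1) there are homotopies $c_i(s,\tau)$, with fixed ends, from these tracks to tracks in $U'$. The condition $c_i=c_j$ has codimension three and there are two parameters, so we can arrange that $c_i(s,\tau)\ne c_j(s,\tau)$ for $i\ne j$. Choose compactly supported fields $w_{s,\tau}$, vanishing for $s=0,1$, with $w_{s,\tau}(c_i)=\partial_\tau c_i$. Let $\Xi_s$ be their flow from $\tau=0$ to $\tau=1$. Then $\Psi_s=\Xi_s\circ\Psi'_s$ has the required properties.

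\emph{The case $d=2$.} Again $\hat\Omega=\Omega$. The group $\pi_1(U')$ is finitely generated. So there is a smooth compact connected surface $\Sigma\subset U'$, containing $Z$ in its interior, such that $\pi_1(\Sigma)\to\pi_1(\Omega)$ is onto. Its complement in the sphere $S^2$ is a finite union of open discs $D_j$.

Each compact set $E_j=D_j\setminus\Omega$ is empty or connected. Otherwise a Jordan curve in $\Omega$ would separate two points $a,b\in E_j$. It would be nontrivial in $S^2\setminus\{a,b\}$, whereas every loop in $\Sigma$ is trivial there.

If $E_j$ is nonempty, it is a component of $S^2\setminus\Omega$, so its complement is a simply connected domain. In either case there is a smooth closed disc $D_j'\subset D_j\setminus\Gamma$ containing $E_j$ in its interior. The closed annulus between $\partial D_j'$ and $\partial D_j$ lies in $\Omega$. Pushing each annulus across $\partial D_j$ into $\Sigma$ takes $\Gamma$ into $\Sigma$ and fixes $Z$.
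\end{proof}

\begin{proposition}\label{prop:enclose}
Assume \eqref{eq:cases}. If $\PP$ is segregated and $\varepsilon>0$, there is an enclosed set $\cK$ with $\PP(\cK)>1-\varepsilon$.
\end{proposition}

\begin{proof}
Choose a compact set $\cK_0\subset\mathcal A\cap\{X_0\in U\}$ with $\PP(\cK_0)>1-\varepsilon$, where $\mathcal A$ is given by Proposition \ref{prop:alltimes}. The map $(t,\hat x)\mapsto(t,\pi\hat x)$ is a local homeomorphism, and it is injective on the compact set $\{(t,\hat X_t):X\in\cK_0\}$. Hence it is injective on a neighbourhood of this set.

Take a fine cubical grid in $\R^d$ and a fine partition $0=t_0<\dots<t_N=T$. Let $\cG_k$ be the finite family of lifted closed cubes met by the paths $\hat X$, $X\in\cK_0$, during $[t_k,t_{k+1}]$. Let $\cG_{-1}$ consist of those met at time $0$. We may assume that $\pi$ is injective on the union of each $\cG_k$, and that the cubes of $\cG_{-1}$ lie in $\hat U$.

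Identify each cube $C$ with $[-1,1]^d$. For $\eta\in(0,1)$, let $C^0$ be the set where all coordinates satisfy $|y_i|\le1-\eta$, and let $C^1$ be the set where at least $d-1$ of them do. Brownian motion does not hit sets of codimension two. Since $\PP\ll\Q$, almost every path avoids the $(d-2)$-faces of the grid and is interior to a cube at each $t_k$. By compactness, there are $\eta,\tau>0$ and a compact $\cK\subset\cK_0$ with $\PP(\cK)>1-\varepsilon$ such that, for $X\in\cK$,
\begin{equation}\label{eq:gates}
\hat X_t\in\bigcup_{C\in\cG_k}C^1\ \text{ on }[t_k,t_{k+1}],\qquad
\hat X_t\in\bigcup_{C\in\cG_{k-1}\cap\cG_k}C^0\ \text{ on }[t_k,t_k+\tau].
\end{equation}
We take $\tau$ smaller than every step of the partition.

Suppose that $\Phi$ has been built up to time $t_k$, and that $\hat U'=\hat\Phi_{t_k}(\hat U)$ contains $C^1$ for all $C\in\cG_{k-1}$. This holds for $k=0$. Let $\hat\Gamma$ be the union of the coordinate axes of the cubes in $\cG_k$, and let $Z$ be the set of centres of the cubes in $\cG_{k-1}\cap\cG_k$. Let $\Psi$ be given by Proposition \ref{prop:engulf}. Its conclusions remain true for small neighbourhoods of $Z$ and $\hat\Gamma$.

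The periodic field $\dot y_i=-\sin(\pi y_i)$, cut off away from the projected cubes, generates an isotopy that preserves each $C$ and maps each $C^0$ into itself. After a long time it takes $C^0$ close to the centre and $C^1$ close to the axes. Following it by $\Psi$, we obtain an isotopy $(\Lambda_s)_{0\le s\le1}$ with
\[
\hat\Lambda_s(C^0)\subset\hat U'\quad(C\in\cG_{k-1}\cap\cG_k),\qquad \hat\Lambda_1(C^1)\subset\hat U'\quad(C\in\cG_k).
\]
Put $\Phi_t=\Lambda_{(t-t_k)/\tau}^{-1}\circ\Phi_{t_k}$ on $[t_k,t_k+\tau]$, and keep $\Phi_t$ constant until $t_{k+1}$. By \eqref{eq:gates}, $X_t\in\Phi_t(U)$ on $[t_k,t_{k+1}]$, and the induction continues.
\end{proof}

\subsection{Recovering a velocity field}\label{sec:recover}

The isotopy just constructed may be very fast and distorted. We therefore let it transport only a thin residual part of the data. The remaining mass follows the given law.

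\begin{proposition}\label{prop:recover}
Let $\alpha<\infty$ and $\PP\in\cP$. If there are enclosed sets $\cK_j$ with $\PP(\cK_j)\to1$, then $W_\alpha\le F_\alpha(\PP)$.
\end{proposition}

\begin{proof}
We may assume $F_\alpha(\PP)<\infty$. Fix $\delta\in(0,1)$.

\emph{Step 1: joining two densities close to $\rho_0$.} Let $\mu,\nu\le2\rho_0$ be nonnegative densities with compact support in $U$ and equal mass on each $U_i$. We claim that if both are close enough to $\rho_0$ in $L^1$, then they are the endpoint marginals of a measure on paths over $[0,\delta]$, confined to a compact subset of $U$, whose cost is at most $\delta I(\rho_0)$.

Let $\mathbb S$ be the law in Proposition \ref{prop:diffusion} for $f=0$ on $[0,\delta]$. Its cost is $\delta I(\rho_0)/4$. Put
\[
\mathbb S'=\min(\mu/\rho_0,1)(X_0)\,\min(\nu/\rho_0,1)(X_\delta)\,\mathbb S .
\]
By dominated convergence, $\cC(\mathbb S')\to\cC(\mathbb S)$ as $\mu,\nu\to\rho_0$. The missing marginals $\mu'=\mu-\mathbb S'_0$ and $\nu'=\nu-\mathbb S'_\delta$ lie between $0$ and $2\rho_0$. They have the same mass $m_i$ on $U_i$, and $m_i\to0$. Couple them independently within each $U_i$, and join the endpoints by Brownian bridges conditioned to stay in $U_i$. By \eqref{eq:kernel}, this costs at most
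\[
\sum_i\Big(m_i\log\frac{2\|\rho_0\|_\infty}{m_i}+C_\delta\int_{U_i}\big(1+|\log\dist(x,\partial U_i)|\big)(\mu'+\nu')\,dx\Big)\longrightarrow0 .
\]
Adding $\mathbb S'$, we obtain a measure on paths in $U$ with marginals $\mu,\nu$ and cost at most $\delta I(\rho_0)/2$. By data processing, its endpoint density $\gamma$ satisfies $\iint\gamma\log\frac{\gamma(x,y)}{\mu(x)p^U_\delta(x,y)}\le\delta I(\rho_0)/2$.

Finally, join the endpoints of $\gamma$ by bridges conditioned to stay in an open set $D\Subset U$. The cost is the same integral with $p^D_\delta$ in place of $p^U_\delta$. It converges as $D\uparrow U$, because $\gamma$ has compact support in $\bigcup_iU_i\times U_i$. This proves the claim.

\emph{Step 2: truncating the law.} Let $\PP^j=w_j(X_0)1_{\cK_j}\PP$, where $w_j$ is constant on each $U_i$ and is chosen so that $\PP^j_0(U_i)=\rho_0(U_i)$. For large $j$, the density of $\PP^j$ with respect to $\PP$ is at most $2$, and it tends to $1$ in probability. Hence $F_\alpha(\PP^j)\to F_\alpha(\PP)$, and $\PP^j_0\le2\rho_0$ tends to $\rho_0$ in $L^1$. Also $\cC(\PP^j)\le\KL(\PP^j\|\Q)$. Fix $j$ so large that $F_\alpha(\PP^j)\le F_\alpha(\PP)+\delta$ and that $\PP_0^j$ is well within the range of Step 1. Let $\Phi$ enclose $\cK_j$. From now on $\Phi$ is fixed.

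\emph{Step 3: splitting the data.} Let $\theta:\R\to[0,1]$ be smooth, with $\theta=0$ on $(-\infty,1]$, $\theta=1$ on $[2,\infty)$ and $|\theta'|^2\le C(1-\theta)$. Put $\chi=\theta(\rho_0/\eta)$ and $\mu=c_i\chi\rho_0$ on $U_i$. As $\eta\to0$, we can choose $\varepsilon\to0$ and constants $c_i<1$, $c_i\to1$, such that $\mu(U_i)=(1-\varepsilon)\rho_0(U_i)$ for all $i$. The residual $r=\rho_0-\mu$ is positive on $U$ and has mass $\varepsilon$. Moreover
\[
I(r)\le2\sum_i\int_{U_i}(1-c_i\chi)\frac{|\nabla\rho_0|^2}{\rho_0}+C\int_{\{0<\rho_0\le2\eta\}}\frac{|\nabla\rho_0|^2}{\rho_0}\longrightarrow0 .
\]

\emph{Step 4: the main part.} Join $\mu$ to $(1-\varepsilon)\PP^j_0$ by Step 1, and continue with $(1-\varepsilon)\PP^j$. By \eqref{eq:euler} we get a pair $(q,m)$ on $[0,T+\delta]$ with
\[
\cB(q,m)\le\KL(\PP^j\|\Q)+\delta I(\rho_0).
\]
It has compact support in $\{(t,x):x\in\Phi_{(t-\delta)_+}(U)\}$.

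Convolve $q$ and $m$ in space with a mollifier of small radius. The bound on $\cB$ and the support property persist. Since $\mu\in C_c^\infty(U)$, the new residual $r=\rho_0-q_0$ is still positive on $U$, and $I(r)$ changes arbitrarily little. The entropy of the final marginal does not increase, and $\log\rho_1$ is uniformly continuous near its support. So we may assume that
\[
\KL\big(q_{T+\delta}/(1-\varepsilon)\,\|\,\rho_1\big)\le\KL(\PP^j_T\|\rho_1)+\delta .
\]
Next compress time. With $\lambda=1+\delta/T$, set $\tilde q_t=q_{\lambda t}$ and $\tilde\jmath_t=\lambda(m-\nabla q)_{\lambda t}$. Then $\partial_t\tilde q+\nabla\cdot\tilde\jmath=0$ on $[0,T]$. By \eqref{eq:fisher},
\[
\cB(\tilde q,\tilde\jmath+\nabla\tilde q)=\frac1{4\lambda}\iint\frac{|\lambda m-(\lambda-1)\nabla q|^2}{q}\le\cB(q,m)+C\delta ,
\]
where $C$ depends only on $\rho_0$, $T$ and $F_\alpha(\PP)$.

\emph{Step 5: a single flow for both parts.} Let $v$ be the velocity of the isotopy $\tilde\Phi_t=\Phi_{(\lambda t-\delta)_+}$, and put
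\[
r_t=(\tilde\Phi_t)_\#r,\qquad \rho_t=\tilde q_t+r_t,\qquad f=v+\frac{\tilde\jmath-\tilde qv}{\rho}.
\]
The numerator has compact support in $\{(t,x):x\in\tilde\Phi_t(U)\}$, where $r_t$ is smooth and positive. We extend the quotient by zero. Then $f$ has compact support and belongs to $L^2(0,T;C^k)$ for every $k$. Since $\rho f=\tilde\jmath+r_tv$, the density $\rho$ solves the continuity equation with velocity $f$ and initial value $\rho_0$. Hence $\rho_t=(z_t)_\#\rho_0$.

By \eqref{eq:score}, $\cB(r_t,r_tv+\nabla r_t)\le C_\Phi(\varepsilon+I(r))$. Also $r_T\le C_\Phi\rho_1$. Subadditivity of $\cB$ and convexity of relative entropy give
\[
J_\alpha(f)\le F_\alpha(\PP^j)+(C+\alpha)\delta+C_\Phi(\varepsilon+I(r))+\alpha\varepsilon\log(C_\Phi/\varepsilon).
\]
Let $\eta\to0$, and then $\delta\to0$.
\end{proof}

The same proof shows that there is no gap when $U=\Omega=\R^d$, provided $\rho_0$ is smooth, tends to zero at infinity, and has finite second moment, Fisher information and $\KL(\rho_0\|\rho_1)$. In that case every compact set is enclosed by the identity. The Gaussian kernel replaces \eqref{eq:kernel}, and in Step 5 one uses $\int r\log(r/\rho_1)\le\int r\log^+(\rho_0/\rho_1)\to0$.

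\section{Convergence of the flow problem}\label{sec:conv}

We now prove that the topological conditions are necessary, and combine this with Section \ref{sec:construct}. For $\alpha\in[0,\infty]$, we call $(f_n)$ a \emph{minimizing sequence} if $J_{\alpha_n}(f_n)-W_{\alpha_n}\to0$. Here $\alpha_n=\alpha$ when $\alpha<\infty$, and $\alpha_n\to\infty$ when $\alpha=\infty$.

\subsection{The two obstructions}

Let $\hat q^{*}_T$ be the density of $\hat X_T$ under $\PP^{*,\alpha}$, and set
\[
g_\alpha=\int_\Omega\ \max_{\hat x\in\pi^{-1}(x)}\hat q^{*}_T(\hat x)\,dx .
\]
This is the best probability of guessing, from the endpoint of a bridge path, its component of origin and its homotopy class. For a velocity field $f$, let
\[
E_f=\{X\in\cX:\ X_t\in z_t(U)\text{ for all }t\}.
\]
Since $\PP^f(E_f)=1$, inequality \eqref{eq:pyth} gives, for $\alpha<\infty$,
\begin{equation}\label{eq:gapE}
J_\alpha(f)-V_\alpha\ge\KL(\PP^f\|\PP^{*,\alpha})\ge-\log\PP^{*,\alpha}(E_f).
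\end{equation}

\begin{proposition}\label{prop:obstruct}
Let $\alpha\in[0,\infty]$. Every velocity field satisfies $\PP^{*,\alpha}(E_f)\le g_\alpha$. If (T1) or (T2) fails, then $\sup_f\PP^{*,\alpha}(E_f)<1$.
\end{proposition}

\begin{proof}
The first assertion follows from \eqref{eq:sheet}. By Proposition \ref{prop:bridge}, $\hat q_T^{*}>0$ almost everywhere on $\hat\Omega$. If (T1) fails, every fibre has at least two points, so $g_\alpha<1$.

Suppose that (T2) fails for a graph $\Gamma$. Choose a ball $B$ around the origin and a smooth connected open set $D\Subset\Omega$ containing $\overline U$ and $\Gamma+\overline B$. Every translate $\Gamma+b$, $b\in B$, is isotopic to $\Gamma$. So for every $f$, $t$ and $b$,
\begin{equation}\label{eq:meets}
\Gamma+b\not\subset z_t(U).
\end{equation}
Fix a nonnegative $\varphi\in C_c^\infty((0,T)\times D)$ equal to $1$ on $[T/3,2T/3]\times(\Gamma+B)$. The constants below do not depend on $f$.

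Let $N=\{(t,x)\in[0,T]\times\overline D:x\notin z_t(U)\}$, and let $N^\varepsilon$ be its $\varepsilon$-neighbourhood. For a smooth $k\ge0$ supported in $N^\varepsilon$, and Brownian motion started from $x$ at time $t$, define
\[
h(t,x)=\E_{t,x}\Big[1_{\{X\text{ stays in }D\text{ until }T\}}\Big(1-e^{-\int_t^Tk(s,X_s)\,ds}\Big)\Big].
\]
The probability of staying in $D$ is bounded below on $\supp\varphi$. Taking $k$ large enough on $N^{\varepsilon/2}$, we get $h\ge c_1>0$ on $N\cap\supp\varphi$.

The function $h$ is smooth in the interior, with $0\le h\le1$ and $(\partial_t+\Delta)h\le0$. Hence $(\partial_t+\Delta)(h-h^2/2)\le-|\nabla h|^2$. Testing with $\varphi$ gives
\[
\iint(h^2+|\nabla h|^2)\varphi\le C\iint_{\supp\varphi}h\le C\int h(0,x)\rho_0(x)\,dx .
\]
The last step uses the Markov property and the positive lower bound of $\int\rho_0(x)p^D_t(x,y)\,dx$ on $\supp\varphi$.

By \eqref{eq:meets} and the Sobolev inequality on segments, for $t\in[T/3,2T/3]$ and $b\in B$,
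\[
c_1^2\le\max_{\Gamma+b}h(t,\cdot)^2\le C\int_{\Gamma+b}(h^2+|\nabla h|^2)\,d\mathcal H^1 .
\]
Integrating in $t$ and $b$, we obtain
\[
0<c_2\le\int h(0,x)\rho_0(x)\,dx\le\Q\big(X\text{ stays in }D\text{ and }(t,X_t)\in N^\varepsilon\text{ for some }t\big).
\]
Since $N$ is compact, letting $\varepsilon\to0$ gives $\Q(\cX\setminus E_f)\ge c_2$. Finally $\Q|_\cX\ll\PP^{*,\alpha}$, so $\PP^{*,\alpha}(\cX\setminus E_f)\ge c_3>0$.
\end{proof}

\subsection{The criterion}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $\alpha\in[0,\infty]$. The following are equivalent.
\begin{itemize}
\item[(a)] $W_\alpha=V_\alpha$.
\item[(b)] Every minimizing sequence satisfies $\PP^{f_n}\to\PP^{*,\alpha}$ in total variation.
\item[(c)] Some sequence of velocity fields satisfies $\PP^{f_n}\to\PP^{*,\alpha}$ in total variation.
\item[(d)] Conditions (T1) and (T2) hold.
\end{itemize}
If $d\ne3$, then (d) is equivalent to (T1). If $\Omega=\R^d$, then (d) is equivalent to connectedness of $U$. In all cases,
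\begin{equation}\label{eq:gap}
W_\alpha-V_\alpha\ge-\log g_\alpha .
\end{equation}
\end{theorem}

\begin{proof}
Assume (a). Then $V_{\alpha_n}\le W_{\alpha_n}\le V_\alpha$ and $V_{\alpha_n}\to V_\alpha$. By \eqref{eq:pyth}, $\KL(\PP^{f_n}\|\PP^{*,\alpha_n})\to0$. Pinsker's inequality and Proposition \ref{prop:bridge} give (b). Clearly (b) implies (c). Since $\PP^f(E_f)=1$, Proposition \ref{prop:obstruct} shows that (c) implies (d).

Assume (d). Then $\PP^{*,\alpha}$ is segregated and \eqref{eq:cases} holds. Propositions \ref{prop:enclose} and \ref{prop:recover} give (a) for finite $\alpha$. The case $\alpha=\infty$ follows by taking the limit.

For $d\ne3$, (T1) implies (T2) by Proposition \ref{prop:engulf}. In $\R^d$, every graph can be shrunk and translated into $U$, and $\pi_1(\R^d)$ is trivial. The bound \eqref{eq:gap} follows from \eqref{eq:gapE} and Proposition \ref{prop:obstruct} when $\alpha<\infty$. It extends to $\alpha=\infty$ because convergence in total variation gives $g_\alpha\to g_\infty$.
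\end{proof}

When (T1) fails, the error is visible in the densities alone, even in the weak topology used in \cite{JLZ}.

\begin{proposition}\label{prop:weak}
Suppose that (T1) fails and $\sup_nJ_0(f_n)<\infty$. Then for no $\alpha\in[0,\infty]$ do the measures $\rho^n_t\,dx\,dt$ converge weakly to $\PP^{*,\alpha}_t\,dt$.
\end{proposition}

\begin{proof}
Suppose they do. The law $\PP^{*,\alpha}$ is the bridge between its own endpoint marginals, so it has the form $a(X_0)b(X_T)1_\cX\Q$ \cite[Theorem 2.1]{Nutz}. Its marginal density $\rho^*$ is therefore a product of positive solutions of the forward and backward heat equations. In particular it is smooth and positive on $(0,T)\times\Omega$.

A subsequence of $\PP^{f_n}$ converges setwise to a law $\PP$ with marginals $\rho^*$. By Proposition \ref{prop:closed}, $\PP$ is segregated, so $\hat q_t=1_{A_t}\,\rho^*_t\circ\pi$ with $\pi$ injective on $A_t$. By \eqref{eq:fisher}, the functions $\sqrt{\hat q^n}$ are bounded in $L^2(0,T;H^1(\hat\Omega))$, and they converge in $L^2$ to $\sqrt{\hat q}$. Hence $1_{A_t}\in H^1_{\rm loc}(\hat\Omega)$ for almost every $t$. An indicator function in $H^1_{\rm loc}$ is constant on each component. Every component of $\hat\Omega$ carries positive mass, so $A_t$ has full measure. Thus $\pi$ is injective, a contradiction.
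\end{proof}

\subsection{The limit problem}

Let $V^{\rm seg}_\alpha$ be the infimum of $F_\alpha$ over segregated laws.

\begin{theorem}\label{thm:limit}
Assume (A1) and (A2), and let $\alpha\in[0,\infty]$. Then $W_\alpha\ge V_\alpha^{\rm seg}$, and $V_\alpha^{\rm seg}$ is attained whenever it is finite. If $d\ge4$, then
\[
W_\alpha=V_\alpha^{\rm seg}.
\]
If $d\ge4$ and this value is finite, every minimizing sequence has a subsequence for which $\PP^{f_n}$ converges in total variation to a minimizer of the segregated problem.
\end{theorem}

\begin{proof}
Setwise compactness, lower semicontinuity and Proposition \ref{prop:closed} show that a finite infimum is attained. They also show that $V^{\rm seg}_\alpha\uparrow V^{\rm seg}_\infty$ as $\alpha\to\infty$. Indeed, if these values stay bounded, a cluster point of the minimizers is segregated and has terminal law $\rho_1$. So it suffices to compare the values for finite $\alpha$.

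Every $\PP^f$ is segregated, which gives $W_\alpha\ge V^{\rm seg}_\alpha$. For $d\ge4$, Propositions \ref{prop:enclose} and \ref{prop:recover} give the reverse inequality.

Let $d\ge4$, and let $\PP$ be a setwise limit along a minimizing sequence. Then $\PP$ is segregated and $F_\alpha(\PP)\le\lim J_{\alpha_n}(f_n)=V^{\rm seg}_\alpha$, so $\PP$ is a minimizer. Each of the two terms of the functional satisfies the lower semicontinuity inequality, and their sum converges. Hence $\KL(\PP^{f_n}\|\Q)\to\KL(\PP\|\Q)$, and the convergence holds in total variation.
\end{proof}

\section{Examples}\label{sec:examples}

In this section we illustrate the three ways in which the criterion can fail: separate components, knots, and missing loops.

\subsection{Data with separate supports}

Let $\Omega=\R^d$, let $\rho_1$ be the standard Gaussian, and let $U$ have $n\ge2$ components of equal mass. By Theorem \ref{thm:main} there is a gap for every $\alpha$. For $\alpha=0$ we have $V_0=0$, so even the residual of the heat equation cannot be trained to zero. For $\alpha=\infty$, the independent coupling is optimal up to $O(1/T)$. By \eqref{eq:pyth}, $g_\infty\to1/n$ as $T\to\infty$. The gap is then at least $\log n-o(1)$.

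Adding a small positive background removes the gap, but only at the price of a large Lipschitz constant. Let $\rho_0$ be smooth and put $\rho_0^\eta=(1-\eta)\rho_0+\eta\rho_1$. Write $J^\eta_\alpha$ and $V^\eta_\alpha$ for the loss and the bridge value with this initial density, and let
\[
\omega(\eta)=\int_U\big|\nabla\log(\rho_0^\eta/\rho_0)\big|^2\rho_0=\int_U\Big(\frac{\eta\rho_1}{\rho_0^\eta}\Big)^2\big|\nabla\log(\rho_1/\rho_0)\big|^2\rho_0 .
\]
By dominated convergence, $\omega(\eta)\to0$ as $\eta\to0$.

\begin{proposition}
Let $\alpha<\infty$. There is $c>0$ such that, for small $\eta$, every velocity field with $J^\eta_\alpha(f)\le V^\eta_\alpha+c$ satisfies $\exp(T\|\nabla f\|_\infty)\ge c\,\omega(\eta)^{-1/2}$.
\end{proposition}

\begin{proof}
The ratio $\rho_t^\eta/\rho_t$ is constant along trajectories and is at least $1-\eta$. The gradient of its logarithm grows at most by the factor $\exp(T\|\nabla f\|_\infty)$. Also $(1-\eta)\KL(\rho_T\|\rho_1)\le\KL(\rho^\eta_T\|\rho_1)+e(\eta)$, where $e$ is the binary entropy. By the triangle inequality,
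\[
\sqrt{W_\alpha}\le\sqrt{J_\alpha(f)}\le\Big(\frac{J^\eta_\alpha(f)+\alpha e(\eta)}{1-\eta}\Big)^{1/2}+\frac12\exp(T\|\nabla f\|_\infty)\sqrt{T\omega(\eta)} .
\]
Mixing $\PP^{*,\alpha}$ with a stationary Ornstein--Uhlenbeck process gives $V_\alpha^\eta\le V_\alpha+O(\eta)$. The claim follows from $V_\alpha<W_\alpha$.
\end{proof}

\subsection{A knotted support}

Let $\Omega\subset\R^3$ be an open solid torus of revolution, with $\rho_1$ uniform. Tie a small trefoil knot in its core circle, and let $U$ be a thin tube around the resulting curve. The inclusion $U\subset\Omega$ is a homotopy equivalence, so (T1) holds.

Let $\Gamma$ be a planar polygon close to the original core. An isotopy of $\Omega$ extends to $\R^3$ by the identity. If it took $\Gamma$ into $U$, it would produce an unknot with winding number $\pm1$ in a trefoil-shaped solid torus. By Schubert's inequality \cite{Schubert}, a knot with winding number $w$ in a solid torus has genus at least $|w|$ times the genus of the core. The trefoil has genus one, so (T2) fails. Therefore
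\[
V_\alpha=V_\alpha^{\rm seg}<W_\alpha .
\]
Thus in dimension three (T2) cannot be dropped from Theorem \ref{thm:main}, and the equality in Theorem \ref{thm:limit} can fail.

\subsection{Symmetry breaking around an obstacle}

We consider a version of the double well experiment of \cite{JLZ} with an impenetrable barrier. Let $\Omega=\{x\in\R^2:1<|x|<5\}$. Let $U$ be the unit disc centred at $(-3,0)$, and let $\rho_0$ be even in $x_2$. Let $\rho_1$ be the Gaussian with mean $x_*=(3,0)$ and covariance $\varepsilon^2\mathrm{Id}$, conditioned on $\Omega$, where $\varepsilon\le1$.

Let $\vartheta_t$ be the continuous polar angle of a path, measured so that the centre of $U$ has angle $0$ and angles increase toward the upper half plane. We say that the path passes \emph{above} if $\vartheta_T>0$, and \emph{below} if $\vartheta_T<0$. By uniqueness, every $\PP^{*,\alpha}$ is invariant under reflection, so it gives probability $1/2$ to each side.

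Let $a(f)$ be the $\rho_0$-fraction of ODE trajectories that pass above. By \eqref{eq:sheet}, it equals $\PP^f(\vartheta_T>0)$.

\begin{theorem}\label{thm:sym}
For all $T,B,\kappa>0$ there is $\varepsilon_0>0$ with the following property. If $\varepsilon<\varepsilon_0$, $\alpha_n\to\infty$ and $J_{\alpha_n}(f_n)\le W_{\alpha_n}+B$, then
\[
\limsup_{n\to\infty}\ \min\{a(f_n),\,1-a(f_n)\}\le\kappa .
\]
\end{theorem}

\begin{proof}
All constants below are independent of $\varepsilon$. Let $\Omega'$ be $\Omega$ slit along the negative $x_2$-axis. It is simply connected. By \eqref{eq:kernel}, (A2) holds on $\Omega'$, and the integral there is at most $H(\rho_1)+C$. Velocity fields on $\Omega'$ are velocity fields on $\Omega$. So Theorem \ref{thm:main}, applied on $\Omega'$, gives
\[
W_\alpha\le H(\rho_1)+C\qquad\text{for all }\alpha .
\]

Suppose that the conclusion fails. A subsequence of $\PP^{f_n}$ converges setwise to a segregated law $\PP$ with $\PP_T=\rho_1$ and $\KL(\PP\|\Q)\le H(\rho_1)+C+B$. Under $\PP$, both sides have probability at least $\kappa$.

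Put $Y_s=X_{T-s}$, and let $\Q'$ be the law of $Y_0+\sqrt2W$ with $Y_0\sim\rho_1$. Brownian motion is reversible with respect to Lebesgue measure, so
\[
\KL(\operatorname{law}(Y)\|\Q')=\KL(\PP\|\Q)+H(\rho_0)-H(\rho_1)\le C'+B .
\]
Let $\PP^\pm$ be the laws of $Y$ conditioned on the two sides. They satisfy $\KL(\PP^\pm\|\Q')\le M$, with $M$ independent of $\varepsilon$. Consequently
\[
\PP^\pm(E)\le\frac{M+\log2}{\log(1/\Q'(E))}\qquad\text{for every event }E .
\]
We can therefore fix $L$ and $s_0\in(0,T)$ such that, for $\varepsilon^2\le s\le s_0$,
\begin{equation}\label{eq:tight}
\PP^\pm\big(|Y_s-x_*|>L\sqrt s\big)\le0.01,\qquad \PP^\pm\Big(\sup_{u\le s_0}|Y_u-x_*|>1\Big)\le0.01 .
\end{equation}
Next fix $K>1$ such that $\mathcal N(y,2(t-s)\mathrm{Id})$ and $\mathcal N(x_*,2(t-s)\mathrm{Id})$ are within $0.01$ in total variation whenever $|y-x_*|\le L\sqrt s$ and $t\ge Ks$.

As $\varepsilon\to0$, the interval $[\varepsilon^2,s_0]$ contains arbitrarily many disjoint windows $[s,2Ks]$. The drift costs of $\PP^+$ and $\PP^-$ sum to at most $2M$. So for small $\varepsilon$ there is a window on which both costs are at most $10^{-4}$. By Pinsker's inequality and \eqref{eq:tight}, for every $t\in[Ks,2Ks]$, both laws of $Y_t$ are within $0.03$ of $\mathcal N(x_*,2(t-s)\mathrm{Id})$. They are thus within $0.06$ of each other.

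On the other hand, $\PP$ is segregated. For almost every such $t$, the angle $\vartheta_{T-t}$ is a function of $Y_t$. If $Y$ stays within distance $1$ of $x_*$ up to time $s_0$, this angle has the same sign as $\vartheta_T$. By \eqref{eq:tight}, the two laws of $Y_t$ are at distance at least $0.98$. This is a contradiction.
\end{proof}

A reflection-symmetric field has $a(f)=1/2$. Since $B$ is arbitrary, imposing the symmetry on the network raises the optimal loss, in the limit $\alpha\to\infty$, by an amount that diverges as $\varepsilon\to0$. Giving up one route has bounded cost, whereas two streams that cannot merge must be kept apart at every scale down to $\varepsilon$.

\section{Conclusion and discussion}

We have determined when smooth flows with transported score can solve the SBP. The answer depends only on how the positivity set of the data sits in the domain. When the criterion holds, nearly optimal networks converge to the bridge in total variation on path space. When it fails, neither a larger network nor a larger penalty closes the gap, and for $d\ge4$ the limit is the segregated bridge. Segregation also forces symmetry breaking in a problem whose bridge is symmetric.

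The results concern the population loss with a Brownian reference, and paths are confined to $\Omega$ rather than reflected at its boundary. The experiment in \cite{JLZ} has a finite barrier and a Gaussian source, so Theorem \ref{thm:sym} exhibits a mechanism for the observed asymmetry without being a statement about those runs. In dimensions two and three, we have proved only that the segregated problem bounds the flow problem from below. An intrinsic description of the limit in these dimensions, which must account for knotting when $d=3$, remains open.

\appendix

\section{Missing proofs}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:bridge}]
The law
\[
\bar\PP=\frac{\rho_1(X_T)}{p_T^\Omega(X_0,X_T)}\,1_\cX\,\Q
\]
has marginals $\rho_0,\rho_1$, and it has finite entropy by (A2). Hence $V_\alpha<\infty$, and a minimizer $\PP^*$ exists by compactness.

Let $F_\alpha(\PP)<\infty$ and $\PP^\lambda=\lambda\PP+(1-\lambda)\PP^*$. The penalty is convex, so
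\[
V_\alpha\le F_\alpha(\PP^\lambda)\le\lambda F_\alpha(\PP)+(1-\lambda)V_\alpha-\lambda\KL(\PP\|\PP^\lambda)-(1-\lambda)\KL(\PP^*\|\PP^\lambda).
\]
Thus $\KL(\PP\|\PP^\lambda)\le F_\alpha(\PP)-V_\alpha$. Letting $\lambda\to0$ gives \eqref{eq:pyth}, and uniqueness follows. Taking $\PP=\bar\PP$ shows that $\Q|_\cX\ll\bar\PP\ll\PP^*$.

As $\alpha\to\infty$, any cluster point of $\PP^{*,\alpha}$ has terminal law $\rho_1$. Lower semicontinuity gives $V_\alpha\uparrow V_\infty$. Finally, $\KL(\PP^{*,\infty}\|\PP^{*,\alpha})\le V_\infty-V_\alpha\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diffusion}]
The drift $u=f+\nabla\log\rho$ is smooth on $\{(t,x):x\in z_t(U)\}$, so a solution exists until it leaves all compact subsets of this set. The process $Y_t=z_t^{-1}(X_t)$ has generator
\[
L_t=\rho_0^{-1}\nabla\cdot(\rho_0a_t\nabla),\qquad a_t=(\nabla z_t^\top\nabla z_t)^{-1},
\]
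and $a_t$ is bounded and uniformly elliptic.

Let $\chi=\theta(\rho_0/\eta)$ be the cutoff in Step 3 of Proposition \ref{prop:recover}, and let $D\Subset U$ be a smooth open set containing its support. Start $Y$ from $\chi\rho_0$ and kill it on $\partial D$. Its density is $h_t\rho_0$, where $\partial_th=L_th$, $h_0=\chi$, and $h=0$ on $\partial D$. The maximum principle gives $0\le h\le1$. The energy identity gives $\iint a_t\nabla h\cdot\nabla h\,\rho_0\le1/2$. Testing the equation with $\chi$, we find
\[
\int\chi h_T\rho_0\ge\int\chi^2\rho_0-C\|\nabla\chi\|_{L^2(\rho_0)},\qquad
\|\nabla\chi\|^2_{L^2(\rho_0)}\le C\int_{\{0<\rho_0\le2\eta\}}\frac{|\nabla\rho_0|^2}{\rho_0}.
\]
The lower bound tends to $1$ as $\eta\to0$. So $Y$ remains in $U$ up to time $T$ almost surely. Its law at each time is at most $\rho_0$, and hence equals $\rho_0$. Thus $X_t\sim\rho_t$.

By \eqref{eq:score}, $\E\int_0^T|u(t,X_t)|^2dt<\infty$. Girsanov's theorem then gives $\KL(\PP^f\|\Q)=\frac14\iint|u|^2\rho$.
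\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alltimes}]
At $t=0$ the assertion holds because $\hat X_0\in\hat U$. For $t>0$ we reverse time. Killed Brownian motion on $\hat\Omega$ is reversible with respect to Lebesgue measure. So the law of $Y_t=\hat X_{T-t}$ is absolutely continuous with respect to killed Brownian motion started from any positive probability density on $\hat\Omega$. Let $A$ now denote the time reversal of the set in the definition of segregation.

For $t<T$, start Brownian motion from $\hat x$ at time $t$. Consider the event that, during some initial time interval, its space-time path spends zero time outside $A$. By Blumenthal's law this event has probability $0$ or $1$. Let $A^\circ$ be the Borel set of points $(t,\hat x)$ where the probability is $1$.

The map $\pi$ is injective on the time slices of $A^\circ$. Indeed, let $(t,\hat x),(t,\hat x')\in A^\circ$ with $\pi\hat x=\pi\hat x'$, and lift one Brownian path from both points. Almost surely there is a later time at which both lifts lie in $A$. They coincide at that time, so $\hat x=\hat x'$ by uniqueness of lifts.

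Let $G$ be the event that $(t,Y_t)\notin A^\circ$ for some $t<T$ before killing. By the optional section theorem \cite[IV.84]{DM}, for each $\varepsilon>0$ there is a stopping time that selects such a $t$ on all of $G$, except for a set of Brownian probability at most $\varepsilon$. By the strong Markov property, the path almost surely spends positive time outside $A$ immediately after this stopping time. So the paths in $G$ that spend zero time outside $A$ form a Brownian null set.

Under $\PP$, almost every reversed path spends zero time outside $A$. Hence almost every reversed path lies in $A^\circ$ for all $t<T$. Since $\pi$ is injective on the slices of $A^\circ$, the assertion follows.
\end{proof}

\end{document}
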